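\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calM}{\mathcal M}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\otil}{\tilde{\mathcal O}}
\newcommand{\eps}{\epsilon}

\title{A Short Proof of Additive Corruption Bounds\\ for Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tabular episodic reinforcement learning in which an adversary corrupts the rewards and the transitions by unknown amounts $C^r$ and $C^p$. \citet{chen2021} showed that, with high probability, the regret can be held to order $\min\{\sqrt T,1/\Delta\}$ plus a quadratic polynomial in $C^r$ and $C^p$, where $\Delta$ is the policy gap. We give a short, self-contained proof of this guarantee with a different algorithm. Our bound is at least as good as theirs in every parameter, up to logarithmic factors, and has no quadratic terms. The algorithm is layered policy elimination on a schedule fixed in advance. It does not estimate gaps, detect corruption or repeat epochs, and the only tail bound in its analysis is Markov's inequality.
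\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), a learner runs one policy per episode in an unknown Markov decision process (MDP) and competes with the best policy. Classical algorithms assume that every episode is generated by the same MDP. \citet{lykouris2021} allowed an adversary to alter the rewards and transitions of an unknown number of episodes. In their regret bound, that number multiplies $\sqrt T$.

\citet{chen2021} made the dependence additive. With $S$ states, $A$ actions and horizon $H$, their main theorem (Theorem~1 there) gives an algorithm whose regret is, with probability $1-\delta$,
\begin{equation}\label{eq:cdj}
\begin{split}
\otil\Big(&S^2A^{3/2}H^2\min\{\sqrt H,\sqrt{SA}\}\,\ln\tfrac1\delta\;\min\{\sqrt T,1/\Delta\}\\
&+S^2A^2H^2\ln\tfrac1\delta\;C^p+SA\ln\tfrac1\delta\;C^r+\tfrac{(C^p)^2}{H}+\tfrac{C^pC^r}{H^2}\Big).
\end{split}
\end{equation}
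Their algorithm groups policies by estimated gap, evaluates each group with a trajectory simulator, and repeats an epoch whenever a simulator stalls. The analysis must follow corrupted gap estimates from one epoch to the next and charge the repetitions to the adversary. We show that both tasks can be avoided.

\paragraph{Our contribution:} We prove the guarantee \eqref{eq:cdj}, in the same model, for a simpler algorithm. The proof has two parts.
\begin{itemize}
\item A meta-algorithm runs one copy of phased elimination for each guess of the corruption level. All its accuracies and sampling probabilities are fixed in advance. A copy whose guess is large enough never errs, so there is no recovery from errors to analyze. One calculation gives both the $\sqrt T$ and the $1/\Delta$ bound, however many policies are optimal.
\item A sub-algorithm evaluates all policies in a given set by always playing the one on which the plausible models disagree most. It cannot stall, and this removes the terms $(C^p)^2$ and $C^pC^r$.
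\end{itemize}
The same two parts also give the second theorem of Chen et al., which concerns a stronger adversary.

\paragraph{Related Work:} The closest later result is due to \citet{wei2022}. They were the first to obtain $\otil(\min\{\sqrt T,1/\Delta\}+C)$ for an unknown corruption level $C$, up to factors polynomial in $S,A,H$, with $\Delta$ the gap between the best and the second-best policy. Linear dependence on the corruption is therefore not new here. Their proof starts from a robust variant of UCBVI, combines copies of it by regret balancing with misspecification tests and restarts, and adds a separate two-model selection procedure for the gap bound. We need neither of these model selection steps. On the other hand, their algorithm is computationally efficient, while ours, like that of Chen et al., is not. \citet{jin2023} allow fully adversarial rewards, but their bounds hold in expectation and their gap-dependent bound requires $C^p$ to be known. The gap-dependent bounds of \citet{li2026} allow corrupted losses under fixed transitions.

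Most of our ingredients are borrowed. Subsampled elimination layers, in which the more robust layers overrule the others, are due to \citet{lykouris2018}. They sample layer $k$ at the constant rate $2^{-k}$ and obtain a multiplicative bound. In an epoch of length $n$, we sample a layer of accuracy $\eps$ at a rate proportional to $1/(n\eps^2)$. This is the rate that \citet{gupta2019} and Chen et al.\ assign to an arm or policy of estimated gap $\eps$. Our accuracies are those used in phased elimination when the corruption level is known \citep{bogunovic2021,liu2024}, and the division into a meta-algorithm and an evaluation sub-algorithm follows Chen et al.

Within the sub-algorithm, exploration by model disagreement appears in \citet{henaff2019}. Stopping a trajectory at poorly known states goes back to \citet{kearns2002}, and our telescoping of variances follows \citet{azar2017} and \citet{zhang2021}. The vote among buckets is the median-of-means device \citep[see][]{lugosi2019}. Rewards are replaced by coin flips as in \citet{agrawal2012}.

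\paragraph{Structure of the paper:} Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} presents the meta-algorithm and derives the main theorem from one property of the sub-algorithm, which is proved in Section~\ref{sec:sub}. Appendix~\ref{app:cheat} treats the stronger adversary and is not needed for the main theorem.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Episodic reinforcement learning.} The nominal MDP $\calM^*$ has state set $\calS$ and action set $\calA$, of sizes $S$ and $A$. An episode starts at $s_1=s_0$ and lasts $H$ steps. Taking action $a$ in state $s$ produces a reward with mean $R^*(s,a)$ and, independently, a next state drawn from $P^*(\cdot|s,a)$. Rewards lie in $[0,H]$, and so does their sum over an episode. Let $\Pi$ be the set of deterministic policies $\pi=(\pi_h:\calS\to\calA)_{h\le H}$. Write $V_*^\pi$ for the expected total reward of $\pi$ in $\calM^*$, and fix a maximizer $\pi^*$.

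\paragraph{Episodic RL with corruption.} Episode $t$ is played in an MDP $\calM_t$ chosen by the adversary, whose mean rewards $R_t$ and transitions $P_t$ may depend on the step. The learner does not know the corruption levels
\[
C^r=\sum_{t=1}^T\sum_{h=1}^H\max_{s,a}|R_t(s,a,h)-R^*(s,a)|,\qquad
C^p=\sum_{t=1}^T\sum_{h=1}^H\max_{s,a}\|P_t(\cdot|s,a,h)-P^*(\cdot|s,a)\|_1 .
\]
Here and below, such maxima are restricted to $s=s_0$ when $h=1$. In the terminology of Chen et al., a \emph{non-cheated} adversary picks $\calM_t$ knowing the algorithm and all earlier episodes, but not the learner's random draws in episode $t$. A \emph{cheated} adversary picks each step after seeing the current policy, state and action. Unless we say otherwise, the adversary is non-cheated, and $\E_t$ conditions on $\calM_t$ and the earlier episodes.

\paragraph{Regret.} Let $\Delta_\pi=V_*^{\pi^*}-V_*^\pi$. If $\pi_t$ is played in episode $t$, the regret is $\Reg_T=\sum_{t\le T}\Delta_{\pi_t}$. The policy gap $\Delta\in(0,H]$ is the least positive $\Delta_\pi$; if there is none, the regret is zero.

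\paragraph{Other conventions and notations.} We take $\delta\le1/2$, and $\otil$ hides logarithms of $S,A,H,T$ only. Normalized values are written $v(\pi)=V_*^\pi/H\in[0,1]$.

The learner replaces each reward $r$ by a coin $z\sim\mathrm{Bernoulli}(r/H)$. A step then has an \emph{outcome} $(z,s')\in\calY=\{0,1\}\times\calS$, where $s'$ is the next state. A \emph{model} $Q$ assigns a distribution $Q_{s,a}$ on $\calY$ to each pair $(s,a)$, and $Q_{s,a}f$ is the mean of $f$ under that distribution. Let $Q^*$ be the nominal model and $Q^{t,h}$ the model in force at step $h$ of episode $t$. Both kinds of corruption are captured by
\[
c_{t,h}=\max_{s,a}\|Q^{t,h}_{s,a}-Q^*_{s,a}\|_1,\qquad c_t=\sum_h c_{t,h},\qquad C=\sum_t c_t\le C^p+2C^r/H .
\]
The algorithms use the parameters
\begin{gather*}
K=\lfloor\log_2T\rfloor+1,\qquad \ell=\lceil\ln(4K^2/\delta)\rceil,\qquad L=10S\ln(3SAHT),\\
D=3\cdot10^6\,SA\log_2(1+HT),\qquad \beta=DL\ell=\otil\big(S^2A\ln\tfrac1\delta\big).
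\end{gather*}

\paragraph{Concentration.} We need only the following standard fact.

\begin{lemma}\label{lem:conc}
Let $(X_j)$ be a finite sequence adapted to a filtration $(\mathcal F_j)$, and let $x>0$.
\begin{itemize}
\item[(a)] If $(\alpha_j)$ is predictable and $\E[e^{X_j}|\mathcal F_{j-1}]\le e^{\alpha_j}$, then $\Pr[\sum_j(X_j-\alpha_j)\ge x]\le e^{-x}$.
\item[(b)] If $X_j\in[0,1]$ and $\mu_j=\E[X_j|\mathcal F_{j-1}]$, then each of the inequalities $\sum X_j\le2\sum\mu_j+x$ and $\sum\mu_j\le2\sum X_j+2x$ fails with probability at most $e^{-x}$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Markov's inequality for $\exp\sum_j(X_j-\alpha_j)$, whose mean is at most $1$. For (b), apply (a) to $X_j$ and to $-X_j$, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.
\end{proof}

\section{Main Algorithms and Results}\label{sec:main}

\subsection{Algorithm and Result for the Non-cheated Adversary}

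The meta-algorithm uses a sub-algorithm $\textsc{Evaluate}(\Pi',\eps)$. Each time it is called, \textsc{Evaluate} plays one episode with a policy from $\Pi'$, and at the end it returns estimates $\hat v$. Suppose it is called with probability $\beta/(n\eps^2)$ in each of $n$ episodes. Theorem~\ref{thm:eval} shows that, with probability at least $1-3e^{-\ell}$,
\begin{equation}\label{eq:eval}
DC\le n\eps\quad\Longrightarrow\quad|\hat v(\pi)-v(\pi)|\le\eps\ \text{ for all }\pi\in\Pi' .
\end{equation}
Epoch $m$ has length $2^m$, and layer $k\in\{0,\dots,K-1\}$ guesses that $DC\le2^k$. Accordingly we set
\[
\eps_{m,k}=\max\Big\{\sqrt{K\beta/2^m},\ 2^{k-m}\Big\},\qquad p_{m,k}=\frac{\beta}{2^m\eps_{m,k}^2}\le\frac1K .
\]

\begin{framed}
\noindent\textbf{Algorithm 1: \textsc{LayeredElimination}}

\smallskip\noindent Let $\Pi_{0,k}=\Pi$ for all $k$, and $\Pi_{m,K}=\Pi$ for all $m$. For $m=0,\dots,K-1$, stopping after episode $T$:
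\begin{enumerate}
\item Start a new instance $\textsc{Evaluate}(\Pi_{m,k},\eps_{m,k})$ for each layer $k$.
\item In each of the next $2^m$ episodes, call at most one instance, choosing instance $k$ with probability $p_{m,k}$. If none is chosen, play any policy in $\Pi_{m,0}$.
\item For $k=K-1,\dots,0$, take the estimates $\hat v$ of instance $k$ and set
\[
\Pi_{m+1,k}=\Big\{\pi\in\Pi_{m,k}:\ \hat v(\pi)\ge\max_{\pi'\in\Pi_{m,k}}\hat v(\pi')-2\eps_{m,k}\Big\}\cap\Pi_{m+1,k+1}.
\]
If this set is empty, put $\Pi_{m+1,k}=\Pi_{m+1,k+1}$ instead.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:main}
Against a non-cheated adversary, with probability at least $1-\delta$, Algorithm~1 satisfies
\begin{align*}
\Reg_T&\le40K^2\min\big\{H\sqrt{\beta T},\ 8H^2\beta/\Delta\big\}+32KD\,(HC^p+2C^r)\\
&=\otil\Big(\min\Big\{HS\sqrt{AT\ln\tfrac1\delta},\ \frac{H^2S^2A\ln\frac1\delta}{\Delta}\Big\}+SAH\,C^p+SA\,C^r\Big).
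\end{align*}
\end{theorem}

The coefficients of $\sqrt T$, $1/\Delta$, $C^p$ and $C^r$ are each at most the corresponding coefficient in \eqref{eq:cdj}, up to a constant. Theorem~\ref{thm:main} therefore implies that bound.

\subsection{Result for the Cheated Adversary}

Subsampling gives no protection against a cheated adversary. A single layer, called in every episode, gives the following bound, which implies Theorem~2 of Chen et al. The proof is in Appendix~\ref{app:cheat}.

\begin{theorem}\label{thm:cheat}
Against a cheated adversary, there is an algorithm that satisfies, with probability at least $1-\delta$,
\[
\Reg_T=\otil\Big(HS\sqrt{AT\ln\tfrac1\delta}+S^2A^{3/2}H^2\sqrt T+\frac{(C^p)^2}{S^2AH}+\frac{(C^r)^2}{S^2AH^3}\Big).
\]
\end{theorem}

\subsection{Analysis for Theorem~\ref{thm:main}}\label{sec:analysis}

There are at most $K^2$ instances. By Theorem~\ref{thm:eval} and Lemma~\ref{lem:conc}(b), with probability at least $1-(3K^2+1)e^{-\ell}\ge1-\delta$, every instance in a completed epoch satisfies \eqref{eq:eval}, and
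\begin{equation}\label{eq:regconc}
\Reg_T/H\le2\sum_t\E_t[\Delta_{\pi_t}/H]+\ell .
\end{equation}
The rest of the argument is deterministic on this event. Let $k^*$ be the least $k\ge0$ with $2^k\ge DC$. If $k^*\ge K$, then $\Reg_T\le HT\le2HDC$ and we are done. So assume $k^*<K$.

\paragraph{Step 1: the layers $k\ge k^*$ never err.} Let $G_{m,k}=\max_{\pi\in\Pi_{m,k}}\Delta_\pi/H$. We claim that, in every epoch $m$,
\begin{equation}\label{eq:inv}
\pi^*\in\Pi_{m,k}\quad\text{and}\quad G_{m,k}\le8\eps_{m,k}\qquad\text{for }k^*\le k<K .
\end{equation}
This holds for $m=0$ because $\eps_{0,k}\ge1$. Suppose it holds for $m$, and let $k\ge k^*$. Since $DC\le2^k\le2^m\eps_{m,k}$, the estimates of instance $k$ are $\eps_{m,k}$-accurate. Hence $\pi^*$ passes the threshold in line~3, and every $\pi$ that passes has $\Delta_\pi/H\le4\eps_{m,k}\le8\eps_{m+1,k}$. Going down from $k=K-1$ to $k^*$, each intersection in line~3 contains $\pi^*$, so none is empty. This proves \eqref{eq:inv} for $m+1$.

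\paragraph{Step 2: summing the regret.} We have $\eps_{m,k}\ge\sqrt{\beta/T}$. Also, $G_{m,k}$ is either zero or at least $\Delta/H$, so $G_{m,k}\le G_{m,k}^2H/\Delta$. Thus \eqref{eq:inv} gives, for $k\ge k^*$,
\[
G_{m,k}\le\gamma\,\eps_{m,k}^2,\qquad\text{where }\gamma=\min\big\{8\sqrt{T/\beta},\ 64H/\Delta\big\}.
\]
By construction $\Pi_{m,0}\subseteq\Pi_{m,1}\subseteq\cdots$. The policy played therefore lies in $\Pi_{m,k^*}$ unless a layer $k>k^*$ is called, and
\[
\sum_{t\text{ in epoch }m}\E_t[\Delta_{\pi_t}/H]\le2^mG_{m,k^*}+\sum_{k>k^*}2^mp_{m,k}G_{m,k}\le2^mG_{m,k^*}+K\beta\gamma .
\]
If $\eps_{m,k^*}=\sqrt{K\beta/2^m}$, then $2^mG_{m,k^*}\le K\beta\gamma$. Otherwise $\eps_{m,k^*}=2^{k^*-m}$ and $k^*\ge1$, so $2^mG_{m,k^*}\le8\cdot2^{k^*}\le16DC$. Summing over the $K$ epochs in \eqref{eq:regconc}, and recalling that $\Reg_T/H\le T$, we obtain
\[
\Reg_T/H\le4K^2\beta\gamma+32KDC+\min\{\ell,T\}.
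\]
The last term is at most $\min\{\beta,\sqrt{\beta T}\}\le\beta\gamma$, and the theorem follows.\qed

\section{The Sub-algorithm and the Results}\label{sec:sub}

\subsection{Algorithm}

For a model $Q$ and a policy $\pi$, define clipped values by $V_{H+1}=0$ and
\begin{equation}\label{eq:value}
V_h(s)=\min\{1,\ Q_{s,\pi_h(s)}f_h\},\qquad f_h(z,s')=z+V_{h+1}(s').
\end{equation}
Put $v^Q(\pi)=V_1(s_0)$. Under $Q^*$, the expected normalized reward still to come is at most $1$ at every state and step that $\pi$ can reach. Clipping has no effect there, so $v^{Q^*}=v$.

\begin{framed}
\noindent\textbf{Algorithm 2: $\textsc{Evaluate}(\Pi',\eps)$}

\smallskip\noindent Let $\eta=\eps/64$. Keep $9\ell$ buckets. For each $(s,a)$, bucket $i$ holds a list $\calD_i(s,a)$ of outcomes, initially empty. The bucket \emph{rejects} a model $Q$, permanently, if after some episode
\begin{equation}\label{eq:test}
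\sum_{y\in\calD_i(s,a)}\big(g(y)-Q_{s,a}(g+g^2)\big)>3L\qquad\text{for some $(s,a)$ and $g:\calY\to[-\eta,\eta]$.}
\end{equation}
A model is \emph{alive} while at most $3\ell$ buckets have rejected it. The \emph{width} of a policy $\pi$ is the supremum of $|v^Q(\pi)-v^{Q'}(\pi)|$ over alive $Q,Q'$ (zero if there are none).
\begin{enumerate}
\item When called, draw a bucket uniformly at random, play a policy of largest width in $\Pi'$, and add the $H$ outcomes to the lists of that bucket.
\item At the end, return $\hat v=v^Q$ for any alive $Q$ (or $\hat v=0$ if there is none).
\end{enumerate}
\end{framed}

One corrupted episode can supply $H$ false outcomes. The buckets limit such an episode to a single vote, and so avoid an extra factor of $H$ in the bound.

\subsection{Results and Analysis}

\begin{theorem}[Uniform evaluation]\label{thm:eval}
Let $n\le T$ and $p=\beta/(n\eps^2)\le1$. Suppose that in each of $n$ consecutive episodes, a fresh random draw calls $\textsc{Evaluate}(\Pi',\eps)$ with probability $p$. Then the implication \eqref{eq:eval} holds with probability at least $1-3e^{-\ell}$.
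\end{theorem}

All values lie in $[0,1]$, so we may assume $\eps<1$. In this section $t$ ranges over the $n$ episodes. We show first that $Q^*$ stays alive, and then that unrejected models can misjudge a policy only if it visits pairs with little data.

\begin{lemma}[The nominal model survives]\label{lem:alive}
With probability at least $1-2e^{-\ell}$, if $DC\le n\eps$ then $Q^*$ is alive at the end.
\end{lemma}
\begin{proof}
Call a bucket \emph{dirty} if the sum of $2\eta c_t$ over its episodes exceeds $L$, and \emph{clean} otherwise. The number of dirty buckets is at most the sum of $\min\{1,2\eta c_t/L\}$ over all calls. By Lemma~\ref{lem:conc}(b), this sum is at most $4p\eta C/L+\ell$, except with probability $e^{-\ell}$. If $DC\le n\eps$, then $p\eta C\le L\ell/64$, so at most $2\ell$ buckets are dirty. It remains to show that, except with probability $e^{-\ell}$, fewer than $\ell$ clean buckets reject $Q^*$.

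Rounding $g$ to multiples of $\eta/(HT)$ changes the sum in \eqref{eq:test}, which has at most $HT$ terms, by at most $3\eta\le L$. So a bucket that rejects $Q^*$ has a \emph{witness}: a pair $(s,a)$, a rounded $g$, and an episode after which the sum exceeds $2L$. The number of possible witnesses is at most $W=SAT(2HT+1)^{2S}\le(3SAHT)^{3S}$.

Fix $\ell$ distinct buckets and a possible witness for each. In every episode, reveal the call and the bucket first, and then the outcomes one at a time. If the outcome $y$ of step $(t,h)$ is to enter one of the $\ell$ fixed sums, say the one for $(s,a,g)$, put
\[
X_{t,h}=g(y),\qquad\alpha_{t,h}=Q^*_{s,a}(g+g^2)+2\eta c_{t,h}.
\]
Otherwise put $X_{t,h}=\alpha_{t,h}=0$. Since $e^g\le1+g+g^2$ and $|g+g^2|\le2\eta$, the conditional mean of $e^{X_{t,h}}$ is at most $1+\alpha_{t,h}\le e^{\alpha_{t,h}}$. If the $\ell$ buckets are clean and all their sums exceed $2L$, then $\sum(X_{t,h}-\alpha_{t,h})\ge\ell L$. By Lemma~\ref{lem:conc}(a), this has probability at most $e^{-\ell L}$. A union bound over buckets and witnesses gives $2^{9\ell}W^\ell e^{-\ell L}\le e^{-\ell}$, because $e^L\ge3^7W\ge2^9eW$.
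\end{proof}

Let $b=48L/\eta$ and $N_i(s,a)=|\calD_i(s,a)|$. We measure how new a trajectory is to bucket $i$ by
\[
u_i=\min\Big\{1,\ \sum_{h=1}^H\frac{b}{N_i(s_h,a_h)+1}\Big\}.
\]
Write $\E^\pi$ for expectation over a trajectory of $\pi$ in $\calM^*$, with the counts $N_i$ held fixed.

\begin{lemma}[Simulation]\label{lem:sim}
If bucket $i$ has rejected neither $Q$ nor $Q^*$, then every policy $\pi$ satisfies
\[
|v^Q(\pi)-v(\pi)|\le16\eta+3\,\E^\pi u_i .
\]
\end{lemma}
\begin{proof}
\emph{One step.} Fix $(s,a)$, drop it from the subscripts, and let $N=N_i(s,a)$. We claim that every $f:\calY\to[0,2]$ satisfies
\begin{equation}\label{eq:onestep}
|Qf-Q^*f|\le2\eta\,\Var_{Q^*}f+\frac b{N+1}.
\end{equation}
This is trivial for $N=0$. For $N\ge1$, let $x=\pm\frac\eta4(f-Q^*f)$ and $g=x+4x^2$. Then $|g|\le2|x|\le\eta$, so $g-g^2\ge x$ and $g+g^2\le x+8x^2$. The sum in \eqref{eq:test} is at most $3L$ for $(Q,-g)$ and also for $(Q^*,g)$. Adding these two inequalities and using $Q^*x=0$, we get
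\[
Qx-8Q^*x^2\le Q(g-g^2)-Q^*(g+g^2)\le\frac{6L}N\le\frac{12L}{N+1}.
\]
Multiplying by $4/\eta$ gives \eqref{eq:onestep}.

\emph{The variance.} Let $V_h$ and $f_h$ be as in \eqref{eq:value}. Let $V^*_h$ be the clipped values of the same policy under $Q^*$, and let $d_h=|V_h-V^*_h|$. At the pair $(s,\pi_h(s))$, put $\mu=Q^*f_h$ and $\xi=|Qf_h-\mu|$. Clipping is $1$-Lipschitz, so $d_h(s)\le\xi+Q^*d_{h+1}$. Moreover, $f_h^2\le3z+V_{h+1}^2$ and $V_h(s)^2-\mu^2\le2V_h(s)(V_h(s)-\mu)\le2\xi$. Hence
\[
\Var_{Q^*}f_h\le Q^*(3z+V_{h+1}^2)-V_h(s)^2+2\xi .
\]
Insert this in \eqref{eq:onestep} and move the term $4\eta\xi\le\xi/2$ to the left. This yields
\begin{equation}\label{eq:drift}
d_h(s)-Q^*d_{h+1}\le\xi\le4\eta\big(Q^*(3z+V_{h+1}^2)-V_h(s)^2\big)+\frac{2b}{N+1}.
\end{equation}

\emph{Telescoping.} Let $\tau$ be the first step at which the partial sum in $u_i$ exceeds $1$, with $\tau=H+1$ if there is none. The event $\{h<\tau\}$ is determined by $s_1,\dots,s_h$. Sum \eqref{eq:drift} at $s=s_h$ over $h<\tau$ and apply $\E^\pi$. Both sides telescope, and the coins $z$ have expected total at most $1$, so
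\[
d_1(s_0)-\E^\pi d_\tau(s_\tau)\le4\eta\big(3+\E^\pi V_\tau(s_\tau)^2\big)+2\,\E^\pi u_i\le16\eta+2\,\E^\pi u_i .
\]
Finally, $d_\tau(s_\tau)\le\mathbf 1\{\tau\le H\}\le u_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Let $\tilde\pi_t$ be the policy that would be played if episode $t$ were a call. Using the data available before that episode, let $w_t$ be its width, and let $\bar u_t=\frac1{9\ell}\sum_i\E^{\tilde\pi_t}u_i$.

We first bound $\sum_t\bar u_t$. If episode $t$ is a call and bucket $i$ is drawn, let $X_t$ be the value of $u_i$ on the observed trajectory. Otherwise let $X_t=0$. Suppose a call raises the counts of its bucket from $N$ to $N'$. Since $b\ge1$ and $\min\{1,x\}\le\log_2(1+x)$ for $x\ge0$,
\[
X_t\le b\log_2\Big(1+\sum_{s,a}\frac{N'(s,a)-N(s,a)}{N(s,a)+1}\Big)\le b\sum_{s,a}\log_2\frac{N'(s,a)+1}{N(s,a)+1}.
\]
This telescopes within each bucket, so $\sum_tX_t\le U:=9\ell\,b\,SA\log_2(1+HT)$. Coupling step by step shows that the trajectories of $\tilde\pi_t$ in $\calM_t$ and in $\calM^*$ are within total variation distance $c_t$. Thus $\E_tX_t\ge p(\bar u_t-c_t)$. By Lemma~\ref{lem:conc}(b), except with probability $e^{-\ell}$, we have $p\sum_t(\bar u_t-c_t)\le2U+2\ell\le3U$. If $DC\le n\eps$, this gives
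\begin{equation}\label{eq:avg}
\frac1n\sum_t\bar u_t\le\frac Cn+\frac{3U\eps^2}{\beta}\le\frac\eps D+\frac{27\cdot48\cdot64}{3\cdot10^6}\,\eps\le\frac\eps{36}.
\end{equation}

By Lemma~\ref{lem:alive}, we may also assume that $Q^*$ is alive throughout. For every alive $Q$, at least $3\ell$ buckets have rejected neither $Q$ nor $Q^*$. Averaging Lemma~\ref{lem:sim} over these buckets gives $|v^Q(\tilde\pi_t)-v(\tilde\pi_t)|\le16\eta+9\bar u_t$, and so $w_t\le\eps/2+18\bar u_t$. By \eqref{eq:avg}, $w_t\le\eps$ for some $t$. Widths never increase and $\tilde\pi_t$ was a widest policy, so at the end every policy in $\Pi'$ has width at most $\eps$. Since $Q^*$ and the returned model are both alive, \eqref{eq:eval} follows.
\end{proof}

\section{Discussion}

The additive bound comes from the form of \eqref{eq:eval}. Evaluation to accuracy $\eps$ takes order $1/\eps^2$ episodes and tolerates an average corruption of order $\eps$ per episode, and subsampling does not change that average. An epoch of length $n$ can therefore reach accuracy of order $n^{-1/2}+C/n$, and the layers try every scale of $C$ at once. Section~\ref{sec:analysis} uses nothing else about MDPs, so it applies to any problem with such an evaluation routine. We have not optimized the constants or the power of $S$. We also do not know whether a policy of nearly largest width can be found efficiently.

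\appendix
\section{Regret Analysis for Theorem~\ref{thm:cheat} (the cheated case)}\label{app:cheat}

Here $c_{t,h}$ denotes $\|Q^{t,h}_{s,a}-Q^*_{s,a}\|_1$ at the visited pair. It is fixed before the outcome of step $h$ is drawn, and we still have $C\le C^p+2C^r/H$. The expectation $\E_t$ now conditions only on the earlier episodes.

\paragraph{Theorem~\ref{thm:eval} remains true when $p=1$.} Its proof used in two places that $c_t$ is fixed before the episode. The first was the count of dirty buckets, which is now at most $2\eta C/L\le\ell$ with no appeal to concentration.

The second was the coupling. Let $\sigma$ be the first step at which $c_{t,1}+\dots+c_{t,\sigma}>1$, or $H+1$ if there is none. The real and nominal trajectories, coupled step by step, differ with probability at most
\[
\E_t\Big[\sum_{h<\sigma}c_{t,h}+\mathbf 1\{\sigma\le H\}\Big]\le2\,\E_t\min\{1,c_t\}.
\]
Hence $\bar u_t\le\E_t[X_t+2\min\{1,c_t\}]$. Lemma~\ref{lem:conc}(b), applied to $(X_t+2\min\{1,c_t\})/3$, gives $\sum_t\bar u_t\le2U+4C+6\ell\le3U+4C$. This replaces $\eps/D$ by $4\eps/D$ in \eqref{eq:avg}, and the total is still at most $\eps/36$.

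\paragraph{The algorithm and its regret.} Like Chen et al., we prepare for a corruption level of order $\sqrt T$. Let $C_0=SH\sqrt{AT}$, and run Algorithm~1 with a single layer of accuracy
\[
\eps_m=\max\big\{\sqrt{\beta/2^m},\ DC_0/2^m\big\}.
\]
Section~\ref{sec:sub} remains valid if $L$ is increased and $\beta=DL\ell$ is increased with it. In epoch $m$, let \textsc{Evaluate} use $2^m\eps_m^2/(D\ell)\ge L$ in place of $L$. It is then called with probability $p=1$, and with probability at least $1-\delta$, \eqref{eq:eval} holds in every completed epoch.

If $C\le C_0$, Step~1 of Section~\ref{sec:analysis} shows that every policy played in epoch $m$ has $\Delta_\pi\le8H\eps_m$. Hence $\Reg_T\le8KH(\sqrt{\beta T}+DC_0)$, which gives the first two terms of the theorem. If $C>C_0$, then $\Reg_T\le HT\le C^2/(S^2AH)$, which gives the last two.\qed

\end{document}
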